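\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\Zt}{Z_{\mathrm{top}}}
\newcommand{\Zb}{Z_{\mathrm{bot}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}

\title{\LARGE \bf Feedback Selection for Structurally Cyclic Systems with
Dedicated Actuators and Sensors: A Sharp Threshold for Forbidden and Costly Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the selection of feedback links that remove all structurally
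fixed modes of a structurally cyclic system whose states all have dedicated
actuators and sensors. A linear time solution is known when every link is
available at unit cost. We allow links to be exceptional, that is, more
expensive or forbidden. Let $q$ be the larger of the numbers of source and sink
components of the state digraph. Among these components, let $\Delta$ be the
largest number of exceptional links that leave one component or enter one
component. For $q>3\Delta$ we give a formula for the minimum cost, which lies
between $q$ and $q+1$, and an exact polynomial time algorithm, which takes
linear time when $\Delta$ is bounded. The constant $3$ is best possible. The
formula fails at $q=3\Delta$ for every $\Delta\ge2$, and for every
$\varepsilon>0$ the problem is NP-hard on instances with
$q\ge3\Delta-\Delta^{\varepsilon}$.
\end{abstract}

\begin{IEEEkeywords}
Linear structured systems, Structurally fixed modes, Minimum cost feedback
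selection, Forbidden links, Strong connectivity augmentation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
The designer of a controller for a large network has to decide which sensors
report to which actuators. Such connections are seldom all alike. Most of them
may be available at a common price, while some need special equipment and others
are ruled out by distance, ownership or security. The decision is also often
taken when only the zero pattern of the plant is known. This is the setting of
structural analysis \cite{Rei:88}, which goes back to Lin \cite{Lin:74}.

The obstacles to pole placement by dynamic controllers with a given feedback
pattern are the fixed modes of Wang and Davison \cite{WanDav:73}. Those that are
forced by the zero pattern have a graph theoretic description
\cite{PicSezSil:84}. Our aim is to remove them at minimum cost when some links
are expensive or forbidden.

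If the input and output matrices may be designed along with the feedback, a
jointly sparsest design can be found in polynomial time \cite{PeqKarAgu:16}. If
they are given, feedback selection is NP-hard \cite{MooChaBel:17b}. Moothedath,
Chaporkar and Belur \cite{MooChaBel:17} found a tractable class, the
structurally cyclic systems with a dedicated input and output at every state.
When all links are available at equal cost, they obtain a sparsest feedback
pattern in linear time by reduction to strong connectivity augmentation
\cite{EswTar:76,Rag:05}. They leave forbidden links and unequal costs open.
Joshi, Moothedath and Chaporkar \cite{JosMooCha:17} then proved that unequal
costs make the problem NP-hard even with dedicated inputs and outputs, and gave
approximation algorithms. The exact algorithms for unequal costs in
\cite{MooChaBel:17b} and \cite{JosMooCha:17} require the components of the state
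digraph to form a line and a hierarchical network, respectively.

Weighted strong connectivity augmentation is NP-hard as well \cite{EswTar:76}.
It has a $2$-approximation \cite{FreJaj:81}, and exact algorithms that are
exponential in the number of added links \cite{KliMisSau:21,KoaKum:26}. Exact
results are also known for particular kinds of forbidden links, such as those
that violate a bipartition \cite{GabJor:00} or duplicate an existing edge
\cite{BerFra:16}. These results do not transfer directly to feedback selection.
The reduction in \cite{MooChaBel:17} exchanges the ends of two links, and this
may produce a link that is expensive or forbidden.

In this paper we keep the class of systems of \cite{MooChaBel:17} and let the
link costs take values in $[1,\infty]$. A link of cost greater than $1$ is called
exceptional. Let the state digraph have $s$ source components and $t$ sink
components, and put $q=\max\{s,t\}$. Among these components, let $\Delta$ be the
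largest number of exceptional links that leave one component or enter one
component (Definition~\ref{def:Delta}). We prove the following.
\begin{itemize}
\item If $q>3\Delta$, then the minimum cost is $q$ when $s\ne t$, and
$q+\min\{1,\delta\}$ when $s=t$, where $\delta$ is the length of a certain
shortest path. An optimal feedback matrix can be found in time linear in the
input plus $O(q\Delta^2)$ (Theorem~\ref{th:main}). The case of unit costs, where
$\Delta=0$, is the theorem of \cite{MooChaBel:17}.
\item The formula fails at $q=3\Delta$ for every $\Delta\ge2$
(Proposition~\ref{prop:sharp}). For every $\varepsilon>0$ the problem is NP-hard
when $q\ge3\Delta-\Delta^\varepsilon$, even with costs in $\{1,\infty\}$
(Theorem~\ref{th:hard}).
\end{itemize}
Apart from the inequality $q>3\Delta$, the first result places no condition on
how the components are interconnected, on where the exceptional links lie, or on
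how expensive they are. It rests on a degree condition under which inputs and
outputs can be paired one-to-one without losing strong connectivity
(Corollary~\ref{cor:pair}). Its proof adapts the ear and path insertion arguments
familiar from the theory of strong and Hamiltonian digraphs
\cite{Gho:60,BanGut:09}.

Section~\ref{sec:prob} states the problem and puts it in graph form.
Section~\ref{sec:hard} contains the counterexample and the hardness result.
Section~\ref{sec:alg} gives the algorithm and the formula, and
Section~\ref{sec:conclu} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prob}
We first define the optimization problem and then introduce the parameters that
govern it.

\subsection{Problem Formulation}
A structured system is a triple of patterns $\bA\in\{0,\star\}^{n\times n}$,
$\bB\in\{0,\star\}^{n\times m}$ and $\bC\in\{0,\star\}^{p\times n}$. A numerical
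realization is a system $\dot x=Ax+Bu$, $y=Cx$ whose real matrices vanish
wherever the patterns do. A feedback matrix is a pattern
$\bK\in\{0,\star\}^{m\times p}$, where $\bK_{ij}=\star$ means that $y_j$ is fed
to $u_i$.

\begin{defn}
The closed loop $(\bA,\bB,\bC,\bK)$ has no structurally fixed modes (SFMs) if,
for some numerical realization, no eigenvalue is common to all matrices $A+BKC$
in which $K\in\R^{m\times p}$ vanishes wherever $\bK$ does.
\end{defn}

Let $\K_s$ be the set of feedback matrices that leave no SFMs. Feeding $y_j$ to
$u_i$ costs $P_{ij}\in[1,\infty]$, where $\infty$ marks a forbidden connection.
Any positive costs take this form after division by the least of them. Let
$P(\bK)$ be the sum of $P_{ij}$ over the entries with $\bK_{ij}=\star$.

\begin{prob}\label{prob:one}
Given $(\bA,\bB,\bC)$ and $P$, find a matrix $\bK^\star\in\K_s$ that attains
\[ p^\star=\min_{\bK\in\K_s}P(\bK). \]
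\end{prob}

For costs in $\{1,\infty\}$ this is sparsest feedback selection with forbidden
links. The matrix $P$ is given by the list $\Phi$ of its entries greater than
$1$. Additions and comparisons of costs count as single operations.

\subsection{Preliminaries}
The state digraph $\D(\bA)$ has vertices $x_1,\dots,x_n$ and edge set
$E_X=\{(x_j,x_i):\bA_{ij}=\star\}$. The closed-loop digraph
$\D(\bA,\bB,\bC,\bK)$ also has the inputs and outputs as vertices. Its further
edges are $(u_j,x_i)$ for $\bB_{ij}=\star$, $(x_j,y_i)$ for $\bC_{ij}=\star$, and
the feedback edges $(y_j,u_i)$ for $\bK_{ij}=\star$. Paths and cycles are
directed and do not repeat vertices, and a loop counts as a cycle. We write SCC
for strongly connected component.

\begin{prop}[{\cite[Theorem 4]{PicSezSil:84}}]\label{prop:SFM}
We have $\bK\in\K_s$ if and only if, in $\D(\bA,\bB,\bC,\bK)$,

\noindent a) the SCC of every state contains a feedback edge, and

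\noindent b) some family of vertex disjoint cycles covers all states.
\end{prop}

The system is \emph{structurally cyclic} if vertex disjoint cycles of $\D(\bA)$
cover all states. This holds, for instance, when every state has a self-loop. As
in \cite{MooChaBel:17}, we work under the following assumption.

\begin{assume}\label{asm:cyclic}
The system is structurally cyclic and $\bB=\bC=\mI_n$.
\end{assume}

Condition b) then holds for every $\bK$, and condition a) depends only on which
SCCs of $\D(\bA)$ the feedback edges join. As in \cite{JosMooCha:17}, we contract
each of these SCCs to a \emph{node} and obtain an acyclic digraph $G$. A
\emph{link} is an ordered pair $(w,v)$ of nodes, possibly with $w=v$. Its cost is
\[ c(w,v)=\min\{P_{ij}: x_j\in w,\ x_i\in v\}. \]
The link is \emph{standard} if $c(w,v)=1$ and \emph{exceptional} otherwise.

Call a set $F$ of links \emph{feasible} if every node lies on a cycle of $G+F$.
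A closed walk through a state and a feedback edge projects to a closed walk of
positive length through the node of that state. Conversely, a cycle of $G+F$ must
use a link, and it lifts to a closed walk through any chosen state in its nodes.
So Problem~\ref{prob:one} amounts to finding a feasible set $F$ of least total
cost $c(F)$.

\begin{defn}\label{def:Delta}
Let $S$ be the set of sources of $G$ (nodes with no entering edge) and $T$ the
set of sinks (nodes with no leaving edge). An isolated node is in both. Put
$s=|S|$, $t=|T|$ and $q=\max\{s,t\}$. The nodes of $S\cup T$ are the
\emph{terminals}. Let $\Delta$ be the least integer such that every terminal has
exceptional links to at most $\Delta$ terminals and from at most $\Delta$
terminals.
\end{defn}

If each row and each column of $P$ has at most $\Delta_0$ entries greater than
$1$, then $\Delta\le\Delta_0$. In general $\Delta$ can be much smaller, since it
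ignores every link with an end outside $S\cup T$.

\begin{lem}\label{lem:lower}
Every feasible set $F$ has at least $q$ links. If $s=t=|F|$, then $F$ is a
bijection from $T$ to $S$, and every link of $F$ lies on a cycle of $G+F$.
\end{lem}
\begin{proof}
A cycle through a source enters it by a link, and a cycle through a sink leaves
it by a link. Hence $|F|\ge q$. If $s=t=|F|$, the $q$ links obtained from the
sources exhaust $F$, and so do the $q$ links obtained from the sinks.
\end{proof}

\section{Hamiltonian Path Problem and the Feedback Selection Problem}\label{sec:hard}
This section shows what can go wrong when $q\le3\Delta$. Forbidden links can
force about a third of the feedback into one long path. The remaining sinks and
sources may then fail to have a perfect matching.

We use the following \emph{layered systems}. Every state has a self-loop and is a
node of $G$ by itself, and $\bB=\bC=\mI_n$. The digraph $G$ is the disjoint union
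of
\begin{itemize}
\item a source $a$ with an edge to each sink in a set $X$;
\item a sink $b$ with an edge from each source in a set $W$, where
$|W|=|X|\ge2$;
\item a number of \emph{segments}, each a single edge from a source (its start)
to a sink (its end).
\end{itemize}
Thus all nodes are terminals, and $s=t=q$ is $|X|+1$ plus the number of segments.
Each segment has a level in $\{1,\dots,h\}$, which its two nodes share. The node
$b$ has level $0$ and $a$ has level $h+1$. A \emph{jump} is a link from a sink of
level $\ell$ to a source of level at least $\ell+2$. All jumps are forbidden.
Some further links will be forbidden below, and all other links are standard.

\begin{lem}\label{lem:layer}
Suppose that a layered system has $p^\star=q$, and let $F$ be optimal. Then $F$
is a bijection from $T$ to $S$ made of standard links. Moreover, $G+F$ has a path
from $b$ to $a$ that avoids $X\cup W$ and traverses a segment of every level
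$1,\dots,h$.
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lower}. Let $N$ be the SCC of $a$ in
$G+F$. Every link lies on a cycle, so $N$ contains equally many sources and
sinks. Each node of $X$ lies on a cycle and is entered only from $a$, so
$X\subseteq N$. For the same reason the two nodes of a segment lie in a common
SCC. As $|X|\ge2$, the component $N$ must contain a source in $W$. It then
contains $b$, the only out-neighbour of that source.

So there is a path from $b$ to $a$. It avoids $X$, which is entered only from
$a$, and $W$, which leads only to $b$. Since it contains no jump, it meets every
level.
\end{proof}

\begin{prop}\label{prop:sharp}
For every integer $d\ge2$ there is a layered system with $\Delta=d$ and
$s=t=q=3\Delta$ such that $p^\star>q$, although $G$ together with all standard
links from sinks to sources is strongly connected.
\end{prop}
\begin{proof}
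Take $h=d$, one segment on each level, and $|X|=|W|=2d-1$. Choose $X'\subset X$
and $W'\subset W$ of size $d$, and forbid all links from $X'$ to $W'$. Then
$q=3d$ and $\Delta=d$. Standard links lead from $b$ through the segments to $a$,
from every node of $X$ to the first segment, and from that segment to every node
of $W$. This gives the strong connectivity.

Suppose that $p^\star=q$. The path of Lemma~\ref{lem:layer} uses $a$, $b$ and all
segments, so $F$ maps $X$ onto $W$. It therefore maps the $d$ nodes of $X'$
injectively into the $d-1$ nodes of $W\setminus W'$, which is impossible.
\end{proof}

When the long path has several segments to choose from, finding the right ones
becomes hard. We reduce from the following NP-complete problem \cite{GarJoh:79}.
Encoding choices by a path through layers is a standard device; compare
\cite{GabMahOst:76}.

\begin{prob}[Hamiltonian Path Problem]\label{prob:ham}
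Given a digraph $\Gamma$ with $k\ge2$ vertices, decide whether some path of
$\Gamma$ contains all of them.
\end{prob}

\begin{theorem}\label{th:hard}
Fix $\varepsilon>0$. Deciding whether $p^\star=q$ is NP-complete for systems that
satisfy Assumption~\ref{asm:cyclic}, have costs in $\{1,\infty\}$, and have
$s=t=q\ge3\Delta-\Delta^{\varepsilon}$.
\end{theorem}
\begin{proof}
Feasibility can be tested in polynomial time, so the problem is in NP. Given
$\Gamma$, put $r=(6k^2)^{\lceil1/\varepsilon\rceil}$ and build a layered system
with $h=k+r$ levels. For each vertex $v$ of $\Gamma$ and each $\ell\le k$ there
is a segment $z(v,\ell)$ of level $\ell$ and \emph{colour} $v$. Each of the last
$r$ levels has one uncoloured segment. The set $X$ is the disjoint union of $X'$,
$X''$ and one set $X_v$ for each colour, and $W$ is the disjoint union of $W'$
and $W''$. Their sizes are
\begin{gather*}
|X'|=|X''|=|W'|=r,\qquad |X_v|=k-1,\\
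|W''|=r+k(k-1).
\end{gather*}
Besides the jumps, forbid the links
\begin{enumerate}
\item[(i)] from the end of $z(v,\ell)$ to the start of $z(w,\ell+1)$, whenever
$\ell<k$ and $(v,w)$ is not an edge of $\Gamma$;
\item[(ii)] from $X'$ and from every $X_v$ to $W''$;
\item[(iii)] from $X'$ to the start of every coloured segment, and from $X_v$ to
the start of every coloured segment whose colour is not $v$.
\end{enumerate}

\emph{The parameters.} At most $r+k^2+1$ forbidden links leave $b$ or the end of
a segment, and the same bound holds for those entering $a$ or the start of an
uncoloured segment. At most $r+k(k-1)+k^2$ leave a node of $X$, and at most
$r+k(k-1)$ enter a node of $W$. The forbidden links into the start of a coloured
segment come from $X'$, the sets $X_v$, the node $b$ and the coloured segments.
There are at most $r+k(k-1)+1+k^2$ of them. Hence $\Delta\le r+2k^2$, and
$\Delta\ge r$ by (ii). Therefore
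\[ q=|X|+1+k^2+r\ge3r\ge3\Delta-6k^2\ge3\Delta-\Delta^\varepsilon . \]

\emph{A Hamiltonian path gives $p^\star=q$.} Let $v_1,\dots,v_k$ be such a path.
Link $b$, the segments $z(v_1,1),\dots,z(v_k,k)$, the uncoloured segments and $a$
in order of level. Map $X'$ onto $W'$, and map each $X_v$ onto the starts of the
$k-1$ unused segments of colour $v$. Map $X''$ and the ends of the $k(k-1)$
unused segments onto $W''$. These are $q$ standard links. Every node now lies on
the path from $b$ to $a$ or on a path from $a$ to $b$, so the links form a
feasible set.

\emph{If $p^\star=q$, there is a Hamiltonian path.} Take $F$ and the path $Q$
from Lemma~\ref{lem:layer}. The links that enter $a$ and the uncoloured segments
lie on $Q$, so they do not come from $X$. By (ii) and (iii), $F$ maps $X'$ into
$W'$, and hence onto $W'$. It must then map $X_v$ to the starts of $k-1$ segments
of colour $v$, and these segments are not on $Q$. So $Q$ has at most one segment
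of each colour. As it meets all levels, it has exactly one segment on each level.
With no jumps available, $Q$ visits the levels in increasing order. By (i), the
colours of its first $k$ segments form a Hamiltonian path of $\Gamma$.
\end{proof}

\section{Exact Algorithm for Solving Problem~\ref{prob:one} when $q>3\Delta$}\label{sec:alg}
We now show that the difficulty disappears as soon as $q>3\Delta$. The main step
concerns the pairing of $q$ outputs with $q$ inputs, and we state it for an
abstract digraph.

\subsection{Pairing Outputs with Inputs}
\begin{defn}
A $(q,\Delta)$-\emph{wiring digraph} $H$ has a set $U$ of $q$ inputs and a set
$Y$ of $q$ outputs as vertices. Its arcs are a set $R\subseteq U\times Y$ of
\emph{plant arcs} and a set $L\subseteq Y\times U$ of \emph{links}. Each output
has links to all but at most $\Delta$ inputs, and each input has links from all
but at most $\Delta$ outputs.
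\end{defn}

For a matching $M\subseteq L$, let $V(M)$ be the set of matched vertices. Let
$H_M$ be the digraph on $V(M)$ formed by $M$ and the plant arcs inside $V(M)$.
Call $M$ \emph{coherent} if it is non-empty and $H_M$ is strongly connected.

\begin{lem}\label{lem:extend}
Let $H$ be a strongly connected $(q,\Delta)$-wiring digraph with $q>3\Delta$. If
$M$ is coherent and $|M|<q$, then there is a coherent matching $M'$ with
$V(M')\supsetneq V(M)$.
\end{lem}
\begin{proof}
Call the vertices outside $V(M)$ \emph{free}, and let $H_0$ be the subgraph of
$H$ that they induce. A free input is \emph{attached} if it has a plant arc into
$V(M)$, and a free output is attached if it has a plant arc from $V(M)$. For a
free input $u$ and a free output $y$, call $(y',u')\in M$ \emph{good for} $(u,y)$
if both $(y',u)$ and $(y,u')$ belong to $L$. Either of the following two moves
gives the required matching.

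\emph{Ear.} Suppose that $H_0$ has a path from an attached output to an attached
input. It begins and ends with a link, so its links match all its vertices. Add
them to $M$. The new vertices lie on a path from $V(M)$ back to $V(M)$, so the
result is coherent.

\emph{Detour.} Suppose that $H_0$ has a path from an input $u$ to an output $y$,
and that $(y',u')$ is good for $(u,y)$. Replace $(y',u')$ by $(y',u)$, the links
of the path, and $(y,u')$. The deleted arc is replaced by a path from $y'$ to
$u'$ through all the new vertices, so the result is coherent.

\medskip
\noindent\emph{Case 1: $H_0$ contains a plant arc.} If some plant arc of $H_0$
has a good link, we make a detour. Assume that none has. We claim that
\begin{equation}\label{eq:many}
\parbox{0.8\columnwidth}{the head of every plant arc of $H_0$ has links to at
least $\Delta+1$ free inputs.}
\end{equation}
Let $(u,y)$ be such an arc. If $(y',u')\in M$ and $(y,u')\in L$, then
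$(y',u)\notin L$. So $y$ has links to at most $\Delta$ matched inputs. It has at
least $q-\Delta$ links in all, and $q-2\Delta\ge\Delta+1$. This proves
\eqref{eq:many}.

Fix a plant arc $(u_0,y_0)$ of $H_0$. Suppose that, in $H_0$, some attached
output reaches $u_0$ and $y_0$ reaches some attached input. The resulting walk
contains a path with the same ends, and we add an ear. Otherwise one of these two
conditions fails. Reversing all arcs and exchanging the roles of $U$ and $Y$
preserves our hypotheses and interchanges the two conditions. So we may assume
that $y_0$ reaches no attached input in $H_0$.

Let $Z$ be an SCC of $H_0$ that is reachable from $y_0$ and that no arc of $H_0$
leaves. No input of $Z$ is attached, so no plant arc of $H$ leaves $Z$. Every
input has an outgoing plant arc because $H$ is strongly connected. Hence $Z$
contains an output. This output is $y_0$ or is reached from $y_0$ in $H_0$, so it
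is the head of a plant arc of $H_0$. By \eqref{eq:many}, $Z$ contains at least
$\Delta+1$ inputs.

Since $H$ is strongly connected and $M$ is non-empty, some arc of $H$ leaves $Z$.
It must be a link $(y,u')$ with $y\in Z$ and $u'$ matched, say by
$(y',u')\in M$. The output $y'$ misses at most $\Delta$ inputs, so it has a link
to some $u\in Z$. There is a path from $u$ to $y$ inside $Z$, and $(y',u')$ is
good for $(u,y)$. We make a detour.

\medskip
\noindent\emph{Case 2: $H_0$ contains no plant arc.} Every input of $H$ has an
outgoing plant arc and every output has an incoming one, so all free vertices are
attached. A link in $H_0$ would be an ear, so assume that there is none. Put
$f=q-|M|\ge1$, and choose a free input $u$ and a free output $y$. Each of them
misses all $f$ free vertices on the other side, and hence at most $\Delta-f$
matched ones. The number of links that are good for $(u,y)$ is therefore at least
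\begin{equation}\label{eq:good}
(q-f)-2(\Delta-f)=q-2\Delta+f\ge\Delta+2 .
\end{equation}
As $u$ and $y$ are attached, there is a path $Q$ from $u$ to $y$ that consists of
a plant arc, a path of $H_M$ and another plant arc.

If some good link $(y',u')$ is not on $Q$, replace it by $(y',u)$ and $(y,u')$.
These two links and $Q$ form a walk from $y'$ to $u'$ through $u$ and $y$, so the
new matching is coherent.

Otherwise, list the good links as $(y_1,u_1),\dots,(y_g,u_g)$ in their order
along $Q$. By \eqref{eq:good} we have $g-1>\Delta$, so $(y_1,u_\ell)\in L$ for
some $\ell\ge2$. Replace $(y_1,u_1)$ and $(y_\ell,u_\ell)$ by $(y_1,u_\ell)$,
$(y,u_1)$ and $(y_\ell,u)$. The result $M'$ is a matching on $V(M)\cup\{u,y\}$,
and $H_{M'}$ contains the cycle
\[ u\leadsto y_1\to u_\ell\leadsto y\to u_1\leadsto y_\ell\to u . \]
Here the arrows $\leadsto$ are the three pieces into which the two deleted links
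cut $Q$. This cycle passes through both new vertices and through both ends of
each deleted link. Hence $M'$ is coherent.
\end{proof}

\begin{cor}\label{cor:pair}
A strongly connected $(q,\Delta)$-wiring digraph with $q>3\Delta$ has a perfect
matching $M\subseteq L$ such that $(U\cup Y,R\cup M)$ is strongly connected. If
$|R|\le2q$, then $M$ can be found from $R$ and the list of missing links in time
$O(q(\Delta+1)^2)$.
\end{cor}
\begin{proof}
The links of any cycle of $H$ form a coherent matching. Repeated use of
Lemma~\ref{lem:extend} makes it perfect.

For the time bound we search $H$ through its missing links, in the manner of
\cite{DahGusMcC:02}. Given a vertex and a linked list of vertices on the other
side, we mark the missing partners of the vertex and read at most $\Delta+1$
entries of the list. In time $O(\Delta+1)$ this finds an entry joined to the
vertex by a link, or shows that there is none. In a depth first search we keep
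the unvisited vertices in such lists, and each query either discovers a vertex or
finishes one. A search of $H$, of an induced subgraph, or of the reverse of
either thus takes time $O(q(\Delta+1))$. Two searches give the SCCs in
topological order \cite{Sha:81}. Also, at most $2\Delta$ links of $M$ fail to be
good for a given pair. So in time $O(\Delta+1)$ we find a good link or see that
there is none.

It follows that the first cycle and each application of Lemma~\ref{lem:extend}
take time $O(q(\Delta+1))$. After at most $2\Delta$ applications we have
$|M|>2\Delta$, and from then on every free pair has a good link. Scan $R$ once,
making a detour through each arc whose ends are both still free. Matched vertices
stay matched, so afterwards $H_0$ has no plant arc. Next scan the free outputs
once, and add an ear whenever the output has a link to a free input. The two
scans take time $O(q(\Delta+1))$. Now $H_0$ has no arc at all, so at most
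$\Delta$ outputs are free. Each remaining step is an exchange from Case~2. It
takes time $O(q)$, because $|R\cup M|\le3q$.
\end{proof}

If $R$ is itself a perfect matching, the corollary asserts the existence of a
Hamiltonian cycle. In that special case $q\ge2\Delta+2$ suffices, by
Ghouila-Houri's theorem that a loopless digraph on $q$ vertices with all in- and
out-degrees at least $q/2$ is Hamiltonian \cite{Gho:60}.
Proposition~\ref{prop:sharp} shows that general plants need the factor $3$.

\subsection{The Minimum Cost and the Algorithm}
We return to Problem~\ref{prob:one}. Reversing all edges and links exchanges $S$
and $T$ and preserves feasibility, so we assume that $q=s\ge t$.

For a set $J$ with $T\subseteq J\subseteq S\cup T$, let $H(J)$ have an input
$u_v$ for each $v\in S$ and an output $y_w$ for each $w\in J$. It has the plant
arc $(u_v,y_w)$ if $v$ reaches $w$ in $G$, including the case $v=w$. It has the
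link $(y_w,u_v)$ if $(w,v)$ is standard. Every input has an outgoing plant arc,
and every output has an incoming one. If $|J|=q$, then $H(J)$ is a
$(q,\Delta)$-wiring digraph.

\begin{lem}\label{lem:ends}
Let $q>3\Delta$ and $|J|\in\{q-1,q\}$. Then $H(J)$ has exactly one SCC $\Zb$ with
no leaving arc and exactly one SCC $\Zt$ with no entering arc. Each contains both
inputs and outputs. Moreover, $\Zb$ has at least $q-\Delta$ inputs and $\Zt$ has
at least $|J|-\Delta$ outputs.
\end{lem}
\begin{proof}
An SCC with no leaving arc contains an output, since each input has an outgoing
plant arc. It therefore contains at least $q-\Delta>q/2$ inputs, and so it is
unique. Likewise, an SCC with no entering arc contains an input and hence at
least $|J|-\Delta$ outputs. This is more than half of the outputs, because
$|J|\ge\max\{1,3\Delta\}>2\Delta$.
\end{proof}

Thus every vertex reaches $\Zb$ and is reached from $\Zt$. A single path from
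$\Zb$ to $\Zt$ is enough to make $H(J)$ strongly connected. When $s=t$, the price
of this path enters the optimal cost.

\begin{defn}\label{def:delta}
Let $s=t$. Give length $0$ to all arcs of $H(T)$. For each exceptional link
$(w,v)\in T\times S$, add an arc $(y_w,u_v)$ of length $c(w,v)-1$. Let
$\delta\in[0,\infty]$ be the largest distance from one vertex to another in the
resulting digraph.
\end{defn}

We have $\delta=0$ exactly when $H(T)$ is strongly connected. If $q>3\Delta$,
Lemma~\ref{lem:ends} shows that $\delta$ is the distance from $\Zb$ to $\Zt$. The
algorithm for $q>3\Delta$ is as follows.

\smallskip
\noindent Step~1: Compute $G$, $S$, $T$ and the exceptional links between
terminals.

\smallskip
\noindent Step~2: Construct a wiring digraph $H$ in one of three ways.
\begin{enumerate}
\item[(a)] If $s>t$, choose a set $J'\supseteq T$ of $q-1$ terminals. In $H(J')$
choose an input $u_v\in\Zt$, and then an input $u_w\in\Zb$ such that $(w,v)$ is
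standard. Let $J$ be a set of $q$ terminals that contains $J'\cup\{w\}$, and put
$H=H(J)$.
\item[(b)] If $s=t$ and $\delta\le1$, add to $H(T)$, as links, the exceptional
arcs of a shortest path from $\Zb$ to $\Zt$.
\item[(c)] If $s=t$ and $\delta>1$, add to $H(T)$ one provisional link
$(y_w,u_v)$ with $y_w\in\Zb$ and $u_v\in\Zt$.
\end{enumerate}

\noindent Step~3: Obtain a perfect matching $M$ of $H$ from
Corollary~\ref{cor:pair}, and let $F$ be the corresponding set of $q$ links
between nodes of $G$.

\smallskip
\noindent Step~4: If $F$ contains the provisional link $(w,v)$, replace it by two
standard links $(w,z)$ and $(z,v)$, where $z$ is a terminal. Form $\bK$ by
choosing a cheapest entry of $P$ for each link of $F$.

\begin{theorem}\label{th:main}
Let $(\bA,\bB,\bC)$ satisfy Assumption~\ref{asm:cyclic}, let the costs lie in
$[1,\infty]$, and suppose that $q>3\Delta$. Then
\begin{equation}\label{eq:main}
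p^\star=\begin{cases}
q, & s\ne t,\\
q+\min\{1,\delta\}, & s=t.
\end{cases}
\end{equation}
Steps~1--4 find an optimal solution of Problem~\ref{prob:one} in time
\[ O\big(n+|E_X|+|\Phi|+q\Delta^2\big), \]
and this solution places all states in one SCC of the closed-loop digraph.
\end{theorem}
\begin{proof}
\emph{The steps can be carried out.} In case (a), the set $J'$ exists because
$t\le q-1$ and there are at least $q$ terminals. The input $u_w$ exists because
$\Zb$ has more than $\Delta$ inputs. The digraph $H(J)$ contains $H(J')$ and a
walk $u_w\to y_w\to u_v$ from $\Zb$ to $\Zt$. Its one additional output has an
incoming plant arc and an outgoing link. So $H$ is strongly connected. In cases
(b) and (c), $H$ has a path from $\Zb$ to $\Zt$ by construction, and adding links
preserves the degree condition. Hence Corollary~\ref{cor:pair} applies in all
three cases. In Step~4 at most $2\Delta<q$ terminals are unsuitable, so $z$
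exists.

\emph{Feasibility and cost.} After Step~3, all terminals lie on one closed walk
of $G+F$ that contains a link. Every node lies on a path of $G$ from a source to
a sink. So $G+F$ is strongly connected and $F$ is feasible. Step~4 replaces an
arc by a walk with the same ends, which preserves both properties. The cost is
$q$ in case (a). In case (b), all exceptional links of $F$ belong to the chosen
shortest path, so the cost is at most $q+\delta$. In case (c), $F$ has at most
$q+1$ links, all standard. So the cost is at most the right side of
\eqref{eq:main}.

\emph{Optimality.} Let $F'$ be any feasible set. We do not assume that $G+F'$ is
strongly connected. By Lemma~\ref{lem:lower}, $c(F')\ge|F'|\ge q$. This settles
the case $s\ne t$, and also the case $|F'|\ge q+1$. It remains to treat
$s=t=|F'|$, where $F'$ is a bijection from $T$ to $S$.

By Lemma~\ref{lem:ends}, at least $q-\Delta$ links $(w,v)\in F'$ have
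$y_w\in\Zt$, and at least $q-\Delta$ have $u_v\in\Zb$. As $2(q-\Delta)>q$, some
link $(w,v)$ has both properties. It lies on a cycle of $G+F'$ by
Lemma~\ref{lem:lower}. The rest of this cycle leads from $v$ to $w$. It
alternates between paths of $G$ from a source to a sink, possibly of length zero,
and distinct links of $F'$. In the digraph of Definition~\ref{def:delta} it gives
a walk from $u_v\in\Zb$ to $y_w\in\Zt$. Therefore
\[ \delta\le\sum_{e\in F'}\big(c(e)-1\big)=c(F')-q , \]
which completes the proof of \eqref{eq:main}.

\emph{Running time.} The digraph $G$ is computed in time $O(n+|E_X|)$. Bucket
sort $\Phi$ by pairs of nodes, and by pairs of states within each pair of nodes.
A link $(w,v)$ is exceptional exactly when all of its $|w|\,|v|$ entries of $P$
are listed. For a standard link, the first gap in its sorted list is an entry of
cost $1$. So Steps~1 and~4 take time $O(n+|E_X|+|\Phi|)$.

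We do not list the plant arcs of $H(J)$. Instead we insert a copy of $G$, with
arcs $(u_v,v)$ for $v\in S$ and $(w,y_w)$ for $w\in J$. This gives the same
reachability among inputs and outputs. With the links handled as in
Corollary~\ref{cor:pair}, a depth first search takes time
$O(n+|E_X|+q(\Delta+1))$. A constant number of searches yields $\Zb$ and $\Zt$.

For $s=t$, the shortest path is found by Dijkstra's rule. Start with $\Zb$ at
distance $0$. In each round, choose an exceptional arc from a reached output to
an unreached input that minimizes the distance of its tail plus its length.
Assign this value to its head and to all new vertices that the head reaches by
arcs of length $0$. These explorations together cost one search. At most $\Delta$
inputs lie outside $\Zb$, so there are at most $\Delta$ rounds, and each scans at
most $q\Delta$ exceptional arcs.

For Step~3 we need a sparse set of plant arcs. In the above representation of
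$H$, take a spanning out-tree and a spanning in-tree rooted at the same input.
For each output, keep the plant arc from the last input on its out-tree path. For
each input other than the root, keep the plant arc to the first output on its
in-tree path. These are at most $2q$ plant arcs, found by traversing the two
trees. Together with the links they form a strongly connected wiring digraph, to
which the algorithm of Corollary~\ref{cor:pair} applies. Since $q\le n$, the
total time is as stated.
\end{proof}

The running time is linear in the input when $\Delta$ is bounded, and it is
$O(n^3)$ throughout the range $q>3\Delta$. The systems of
Proposition~\ref{prop:sharp} have $\delta=0$ and $p^\star>q$, so \eqref{eq:main}
does not extend to $q=3\Delta$.

The term $\min\{1,\delta\}$ is needed even for a single exceptional link. Let $G$
consist of the two stars $a\to X$ and $W\to b$ of Section~\ref{sec:hard}, with
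$|X|=|W|\ge3$ and no segments. Give $(b,a)$ the cost $1+\theta$, where
$0<\theta\le\infty$, and let all other links be standard. Then $\Delta=1$ and
$\delta=\theta$, so $p^\star=q+\min\{1,\theta\}$ however large $q$ is.

Finally, if the exceptions are bounded at every sensor and actuator, the
condition on $q$ can be dropped at the price of a higher running time.

\begin{cor}
Fix $\Delta_0$. Under Assumption~\ref{asm:cyclic}, Problem~\ref{prob:one} can be
solved in polynomial time if every row and every column of $P$ has at most
$\Delta_0$ entries greater than $1$.
\end{cor}
\begin{proof}
If $q>3\Delta_0$, use Theorem~\ref{th:main}. If $n\le2\Delta_0$, try all feedback
matrices. Otherwise take a matrix in $\K_s$ with $q\le3\Delta_0$ entries, which
exists by Theorem~\ref{th:main} with unit costs. Since $n>2\Delta_0$, each of its
edges $(y_j,u_i)$ can be replaced by edges $(y_j,u_\ell)$ and $(y_\ell,u_i)$ of
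cost $1$, for a suitable $\ell$. So $p^\star\le6\Delta_0$, and it suffices to try
the $n^{O(\Delta_0)}$ matrices with at most $6\Delta_0$ entries.
\end{proof}

\section{Conclusion}\label{sec:conclu}
We extended the solution of sparsest feedback selection in \cite{MooChaBel:17},
for structurally cyclic systems with dedicated inputs and outputs, to expensive
and forbidden links. When $q>3\Delta$, such links raise the optimal cost by at
most one unit, and not at all if the numbers of sources and sinks differ. In this
range an optimal feedback matrix can be computed in polynomial time, and in
linear time for bounded $\Delta$. The formula fails at $q=3\Delta$ for
$\Delta\ge2$, and unless $\mathrm{P}=\mathrm{NP}$ no constant smaller than $3$
guarantees a polynomial time solution. We leave open the complexity in the narrow
range where $0\le3\Delta-q\le\Delta^{o(1)}$, and whether the term $q\Delta^2$ can
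be removed from the running time.

\end{document}
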